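# Sharp Limits of Langevin Value Tracking with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Langevinized Kalman Temporal-Difference (LKTD) algorithm of Shih and Liang (2024) builds intervals for Q-values from a Langevin chain that also chooses the agent's actions. We determine how far such a chain can miss the truth. We work in the zero-step-size limit, with $p$ linear features, a correctly specified model, a flat prior, and an information matrix with eigenvalues in $[\lambda,\kappa\lambda]$. For fixed $\kappa>1$, the smallest possible long-run probability of sampling on a given side of a true value is

$$\Theta\Big(p^{-1/2}\big(2\sqrt\kappa/(1+\kappa)\big)^{p}\Big),$$

whatever the pseudo-population size. The lower bound holds for every history-dependent policy and replay scheme that respects the eigenvalue bounds. It is attained by $\varepsilon$-greedy play in an environment with tied actions and a strongly convex, smooth potential. In that environment, the coverage of an LKTD interval and the probability that a particular optimal action is greedy are both exponentially small. We also determine how much a 95% interval must be widened to contain the truth, to within 1.3% as $p\to\infty$.

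## 1 Introduction

Value tracking treats the parameters of a Q-function as random and follows their distribution while an agent learns. Kalman temporal differences (Geist and Pietquin, 2010) do this with a $p\times p$ covariance matrix. Shih and Liang (2024) replace the matrix by a single Langevin chain. They study its convergence to a Gibbs law $\nu_{\mathcal N}$, whose spread is set by a pseudo-population size $\mathcal N$. In a grid world where two actions are tied at most states, they report three properties:

(i) *Coverage*: central 95% intervals contain the true Q-values at about the nominal rate, for each $\mathcal N$ tried.

(ii) *Policy exploration*: both tied optimal actions are explored.

(iii) *Accuracy*: sample averages are close to the truth. Under an additional smoothness condition, their Remark 1 gives an error of order $1/\mathcal N$.

We grant convergence and ask how much of (i)–(iii) can be guaranteed. With linear features, a correct model and a flat prior, the rescaled error of the limiting diffusion satisfies

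$$dX_t=-H_tX_t\,dt+\sqrt2\,dW_t,\qquad \lambda I\preceq H_t\preceq\Lambda I, \tag{1}$$

where $H_t$ is the information matrix of the data in use at time $t$. Under a fixed policy, the limit law is a Gaussian centered at the truth. In LKTD the samples choose the actions, so $H_t$ depends on the injected noise. When actions are tied, this dependence persists as $\mathcal N$ grows.

Put

$$\kappa=\frac\Lambda\lambda,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad K=\sqrt{1-\delta^2}=\frac{2\sqrt\kappa}{1+\kappa}.$$

The number $K^{-2}$ is the constant in the Kantorovich inequality. Let $q^*(p,\kappa)$ be the infimum, over all adapted $H_t$ in (1), of the long-run probability of an open half-space bounded at the truth. Our main result is that, for $p\ge2$ and an absolute constant $c>0$,

$$\frac{c\,K^{p}}{1+\delta\sqrt p}\ \le\ q^*(p,\kappa)\ \le\ \frac{2\,K^{p-1}}{1+\delta\sqrt p}. \tag{2}$$

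The upper bound comes from an $\varepsilon$-greedy example that meets the hypotheses of Shih and Liang's on-policy convergence theorem. Those hypotheses therefore imply neither (i) nor (ii), beyond an exponentially small probability. The lower bound shows that no policy is substantially worse. For (iii), the worst-case error in a single direction is asymptotic to $(\lambda^{-1/2}-\Lambda^{-1/2})\sqrt{p/\mathcal N}$ as $p\to\infty$.

The lower bound is the harder part, because the drift need not be a gradient or even Markov. We follow the distance from $X_t$ to a center that escapes to infinity along a chosen path. Whatever the policy does, this distance is dominated by a one-dimensional diffusion with an explicit Laplace transform.

**Related Works.** That adaptive sampling makes value estimates pessimistic is known as the hot stove effect (Denrell and March, 2001). It was proved for bandit sample means by Nie et al. (2018) and Shin et al. (2019), and Zhang et al. (2020) showed that ties destroy asymptotic normality. The closest results on dimension dependence are those of Lattimore (2023) and Lin et al. (2023), where an adaptive design inflates the error in one direction by a factor of order $\sqrt p$. These works concern reward noise. In (1), reward noise has been averaged out and only the sampler's own noise remains.

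Zhang et al. (2024) found a square-root bias in nonsmooth stochastic approximation, including Q-learning with tied actions; see also Zhang and Xie (2026). There the bias comes from the maximum in the update, under a fixed sampling rule. Recent bounds for stochastic gradient Langevin dynamics (Paulin and Whalley, 2026) control the distance to the target law, whereas we study the position of that law.

When the drift in (1) is a gradient, comparing densities gives the elementary bound $1/(1+\kappa^{p/2})$. The lower bound in (2) is exponentially larger and needs no gradient structure. We know of no earlier determination of the exponent.

## 2 Background

### 2.1 Markov Decision Process and Linear Features

Let $Q_\theta(s,a)=\phi(s,a)^\top\theta$ with $\theta\in\mathbb R^p$, and let $\phi=0$ at terminal states. For a transition $x=(s,a,s',a')$, put $\psi(x)=\phi(s,a)-\gamma\phi(s',a')$. The LKTD measurement equation is

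$$r=\psi(x)^\top\theta+\text{noise},$$

with noise variance $\sigma^2$. We assume it is correct: there is a $\theta^*$ with $\mathbb E[r\mid x]=\psi(x)^\top\theta^*$ for every transition that can be sampled.

The $\varepsilon$-greedy policy takes a uniformly random action with probability $\varepsilon$, and otherwise maximizes $Q_\theta(s,\cdot)$.

### 2.2 The LKTD Diffusion

With prior density $\pi$, the stochastic gradient is $\mathcal N\sigma^{-2}\psi(\psi^\top\theta-r)-\nabla\log\pi(\theta)$. Let $H_t$ be the mean of $\sigma^{-2}\psi\psi^\top$ under the law from which transitions are drawn at time $t$. This may be the on-policy law or a replay mixture. Averaging the gradient gives

$$d\theta_t=-\big[\mathcal N H_t(\theta_t-\theta^*)-\nabla\log\pi(\theta_t)\big]dt+\sqrt2\,dW_t. \tag{3}$$

In the on-policy case, this is the diffusion to which Shih and Liang compare their chain, at inverse temperature one. Its invariant law is their $\nu_{\mathcal N}$. All our results concern (3).

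**Assumption 1.** The symmetric matrices $H_t$ are progressively measurable for a filtration in which $W$ is a Brownian motion. They satisfy $\lambda I\preceq H_t\preceq\Lambda I$ with $0<\lambda<\Lambda$. Also $\mathbb E|\theta_0|^2<\infty$.

The *flat* prior means $\nabla\log\pi=0$. In that case $X_t=\sqrt{\mathcal N}(\theta_{t/\mathcal N}-\theta^*)$ solves (1), after relabeling time in $H$. We call a prior *regular* if $\pi$ is positive and bounded and $\nabla\log\pi$ is Lipschitz. The Gaussian mixture prior of Shih and Liang is regular.

## 3 Limits of Langevin Value Tracking

### 3.1 A Guarantee for Every Policy

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Under Assumption 1 and the flat prior, for every $\mathcal N>0$ and $u\ne0$,*

$$\liminf_{t\to\infty}\ \mathbb P\big(u^\top\theta_t>u^\top\theta^*\big)\ \ge\ \frac{c\,K^p}{1+\delta\sqrt p}.$$

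*With a regular prior, the same bound holds for all $\mathcal N\ge\mathcal N_0$, where $\mathcal N_0$ does not depend on $(H_t)$.*

Taking $u=\pm\phi(s,a)$ bounds the mass on either side of a true Q-value. At a state with exactly two actions, tied and with different features, taking $u=\pm(\phi(s,a)-\phi(s,a'))$ bounds the probability that each is greedy. This is the long-run form of Shih and Liang's *mean policy probability*. All proofs are in the Appendix.

### 3.2 Sharpness under the On-Policy Setting

Call an environment *tied* if episodes last one step, start states are drawn from a fixed distribution on a finite set, and every reward is $N(0,\sigma^2)$. Then $\theta^*=0$, $Q^*=0$, and all actions are optimal. Assume the set of features at each state is compact. Let $\mu_s$ be the start probability of $s$ divided by $\sigma^2$. Let $\Sigma_s$ be the mean of $\phi\phi^\top$ under a uniform action at $s$.

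**Lemma 1.** *Consider on-policy $\varepsilon$-greedy sampling in a tied environment satisfying Assumption 1. Then $H(\theta)\theta=\nabla U(\theta)$ almost everywhere, where*

$$U(\theta)=\frac12\sum_s\mu_s\Big[(1-\varepsilon)\big(\max_a\phi(s,a)^\top\theta\big)^2+\varepsilon\,\theta^\top\Sigma_s\theta\Big],$$

*and $\nu_{\mathcal N}\propto\pi e^{-\mathcal NU}$. With the flat prior, $\sqrt{\mathcal N}\theta$ has law $\nu\propto e^{-U}$ for every $\mathcal N$. With a regular prior, its law tends to $\nu$ in total variation as $\mathcal N\to\infty$.*

The extremal environment has one state whose features fill a truncated circular cone of half-angle $45^\circ$.

**Theorem 2.** *Let $p\ge2$, $0<\lambda<\Lambda$ and $0\le\varepsilon\le1/\kappa$. There is a tied environment with $p+1$ start states in which on-policy $\varepsilon$-greedy sampling has the following properties.*

*(a) Assumption 1 holds, $U$ is $\lambda$-strongly convex, and $\nabla U$ is $\Lambda$-Lipschitz.*

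*(b) State $1$ has two actions $a_+$ and $a_-$. With the flat prior, for every $\mathcal N$,*

$$q:=\nu_{\mathcal N}\big(Q_\theta(1,a_+)\ge Q^*(1,a_+)\big)=\nu_{\mathcal N}(a_+\text{ is greedy})\le\frac{2K^{p-1}}{1+\delta\sqrt p}.$$

*With a regular prior, this holds for all large $\mathcal N$.*

*One state has a continuum of actions. These can be replaced by finitely many, preserving every conclusion except the Lipschitz continuity of $\nabla U$.*

Theorems 1 and 2 give (2). In particular, as $p\to\infty$, the worst-case mass stays bounded away from zero if and only if $\kappa-1=O(p^{-1/2})$.

**Remark 1.** The example meets conditions (C1)–(C5) of Shih and Liang's Theorem 1, for the flat prior or for a regular prior and large $\mathcal N$. The data law is well defined for each $\theta$. The mean update is a gradient, and it is Lipschitz and dissipative. The features are bounded, so the gradient variance is $O(1+|\theta|^2)$. Their remaining condition (C6) concerns only the initialization.

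**Remark 2.** In practice, intervals are computed from a finite pool of dependent samples. Suppose each sample has law $\nu_{\mathcal N}$. The interval between the empirical $\alpha$- and $(1-\alpha)$-quantiles can cover $Q^*(1,a_+)$ only if at least a fraction $\alpha$ of the pool lies at or above it. By Markov's inequality, the coverage is at most $q/\alpha$, for every pool size.

The results also give a geometric inequality. For a log-concave density, every half-space containing the mean has mass at least $1/e$, by the functional form of Grünbaum's (1960) theorem. The counterpart for the mode is as follows.

**Corollary 1.** *Let $V$ be $\lambda$-strongly convex on $\mathbb R^p$, $p\ge2$, with $\Lambda$-Lipschitz gradient. Under the density proportional to $e^{-V}$, every half-space containing the mode has mass at least $cK^p/(1+\delta\sqrt p)$. For some such $V$, one of these half-spaces has mass at most $2K^{p-1}/(1+\delta\sqrt p)$.*

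### 3.3 Widening the Intervals

Put $\Delta=\lambda^{-1/2}-\Lambda^{-1/2}$ and $M^2=(p-1)\Delta^2+\lambda^{-1}+\Lambda^{-1}$.

**Theorem 3.** *Take the flat prior and $\alpha\in(0,\frac12)$.*

*(a) Under Assumption 1, for every unit vector $u$,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big(u^\top(\theta_t-\theta^*)\big)^2dt\le\frac{M^2}{\mathcal N}.$$

*If $\theta_t$ has a limit law, its central $(1-2\alpha)$-interval for $u^\top\theta$ contains $u^\top\theta^*$ once each end is extended by $M/\sqrt{(1-\alpha)\mathcal N}$.*

*(b) Fix $\lambda<\Lambda$ and $0\le\varepsilon\le1/\kappa$. There are tied environments satisfying Theorem 2(a), with $|\phi(1,a_+)|=1$, such that under $\nu_{\mathcal N}$*

$$\sqrt{\mathcal N/p}\,\big(Q_\theta(1,a_+)-Q^*(1,a_+)\big)\to-\Delta\quad\text{in probability as }p\to\infty.$$

Thus an extension of $(1-o(1))\Delta\sqrt{p/\mathcal N}$ is necessary. For 95% intervals, $1.013\,\Delta\sqrt{p/\mathcal N}$ is sufficient for large $p$. Part (b) also shows that the $1/\mathcal N$ error in Shih and Liang's Remark 1 needs its additional smoothness condition, which ties can violate.

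**Remark 3.** The effect disappears for a second chain that learns from the same data with independent injected noise and does not choose actions. Given $(H_t)$ and its starting point, its error in (1) is Gaussian. The mean tends to zero, and the covariance is at least $(1-e^{-2\Lambda t})\Lambda^{-1}I$. Each side of the truth then has limiting probability $1/2$. Separating selection from evaluation in this way is the idea behind double Q-learning (van Hasselt, 2010).

## 4 Examples

The failure is visible in small problems with two actions. Take a tied environment with $S$ equally likely states, actions $a_1$ and $a_2$, the flat prior, and on-policy $\varepsilon$-greedy sampling with $0<\varepsilon<1$. Let $V_\theta=S^{-1}\sum_sQ_\theta(s,a_1)$ be the sampled value of the optimal policy that always takes $a_1$. Its true value is zero.

**Proposition 1.** *The following bounds hold for every $\mathcal N$, with $\kappa=(2-\varepsilon)/\varepsilon$.*

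*(a) If $\phi(s,a_1)=e_s$ and $\phi(s,a_2)=0$, then $\nu_{\mathcal N}(V_\theta\ge0)\le(3.1/\sqrt\kappa)^S$.*

*(b) If $Q_\theta$ is fully tabular and $\varepsilon=0.01$, then $\nu_{\mathcal N}(V_\theta\ge0)\le0.63^S$.*

Shih and Liang's grid experiment uses $\varepsilon=0.01$, which gives $\kappa=199$. The bound in (a) is then below $0.22^S$, while the base in Theorem 1 is $K\approx0.141$. The central 95% interval of $\nu_{\mathcal N}$ excludes the true value once $S\ge3$ in (a), and once $S\ge8$ in (b). The drift is Lipschitz in (a) and discontinuous in (b).

## 5 Conclusion

Convergence to a Gibbs law does not make Langevin value tracking calibrated, even with a correct linear model and a strongly convex potential. In the setting of (1), for fixed $\kappa>1$, the mass that can be guaranteed on each side of a true value is of order $p^{-1/2}K^p$. The $\varepsilon$-greedy rule can be as unfavorable as any history-dependent rule.

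These are worst-case results, and they do not contradict the coverage measured in any particular environment. The guarantees in Theorems 1 and 3 do not cover general neural networks or misspecified measurement equations.

## A Appendix: Proofs for Theoretical Results

### A.1 Standard Results

**(R1)** (Yamada and Watanabe, 1971; Ikeda and Watanabe, 1977.) Let $f,g$ be continuous on $[0,T]$. Let $\varsigma(t,y)$ be continuous, with $|\varsigma(t,y)-\varsigma(t,y')|\le C|y-y'|^{1/2}$. Then

$$dY=(f_t-g_tY)\,dt+\varsigma(t,Y)\,dB$$

has a unique strong solution. If $dF=\beta_t\,dt+\varsigma(t,F)\,dB$ with $\beta_t\le f_t-g_tF_t$ and $F_0=Y_0$, then $F_t\le Y_t$ for all $t$, almost surely.

**(R2)** (Curtiss, 1942.) If moment generating functions converge to a finite limit on an open interval around zero, the laws converge weakly to a law with that moment generating function.

**(R3)** (Feller, 1971, §XVI.3.) Let two centered laws have characteristic functions $\chi_1,\chi_2$, and let the second have a density bounded by $1$. For every $A>0$, their distribution functions differ by at most

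$$\frac1\pi\int_{-A}^A\frac{|\chi_1(\xi)-\chi_2(\xi)|}{|\xi|}\,d\xi+\frac{24}{\pi A}.$$

**(R4)** (See Bogachev et al., 2015.) Let $V$ be locally Lipschitz, with $\nabla V$ of at most linear growth and $e^{-V}$ integrable. Then $d\theta=-\nabla V\,dt+\sqrt2\,dW$ has a unique invariant law, with density proportional to $e^{-V}$.

### A.2 Proof of Theorem 1

Radial comparison with a fixed center goes back to Ikeda and Watanabe (1977), and the tilting in Step 3 follows Bahadur and Ranga Rao (1960). The moving center in Step 1 is what produces the sharp exponent.

Start with the flat prior and equation (1). Put $m=(\lambda+\Lambda)/2$. Replacing $X_t$ by $\sqrt m\,X_{t/m}$, we may assume $m=1$. Then

$$|H_tX_t-X_t|\le\delta|X_t|. \tag{4}$$

Steps 1–4 use no other property of the drift. Choose coordinates with $e_1=-u/|u|$, so that the event of interest is $\{X_{T,1}<0\}$. Write $b=\delta\sqrt p$.

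**Step 1: comparison with a scalar diffusion.** Fix $T$, and let $w$ solve

$$\dot w_t=-(\delta-w_t)(1-w_t^2),\qquad w_T=0.$$

Then $0\le w_t<\delta$ on $[0,T]$, and $w_0\uparrow\delta$ as $T\to\infty$. Define

$$k_t=\sqrt{p(1-w_t^2)},\qquad \tau_t=\frac{w_t}{k_t},\qquad F_t=X_{t,1}+\frac{\tau_t}2|X_t|^2,\qquad v_t=e_1+\tau_tX_t.$$

For $t<T$, the sublevel sets of $F_t$ are balls centered at $-e_1/\tau_t$. At time $T$ they are half-spaces, since $F_T=X_{T,1}$. Direct calculation gives

$$\dot\tau=\tau-\frac\delta k,\qquad |v|^2=1+2\tau F,\qquad v^\top X=F+\frac\tau2|X|^2.$$

Let $dB=v^\top dW/|v|$, using $e_1$ in place of $v/|v|$ when $v=0$. Then $B$ is a Brownian motion. By Itô's formula, $dF=\beta\,dt+\sqrt{2(1+2\tau F)}\,dB$, where

$$\beta=p\tau+\frac{\dot\tau}2|X|^2-v^\top HX.$$

By (4) and the inequality $2|v||X|\le k|v|^2+|X|^2/k$,

$$-v^\top HX\le-F-\frac\tau2|X|^2+\frac{\delta k}2(1+2\tau F)+\frac\delta{2k}|X|^2.$$

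The terms in $|X|^2$ cancel, leaving

$$\beta\le f-(1-\delta w)F,\qquad f:=p\tau+\frac{\delta k}2=k\Big(\frac w{1-w^2}+\frac\delta2\Big).$$

Let $Y$ solve

$$dY=\big(f-(1-\delta w)Y\big)dt+\sqrt{2(1+2\tau Y)_+}\,dB,\qquad Y_0=F_0.$$

By (R1), $F\le Y$. Hence $1+2\tau Y\ge|v|^2\ge0$, so the positive part can be dropped. Moreover,

$$X_{T,1}\le Y_T. \tag{5}$$

**Step 2: the Laplace transform.** For real $y>-1$, put

$$\zeta=\frac{1+y}{1+yw^2},\qquad \ell=k(\delta-w)\zeta>0.$$

Then $\ell_T=(1+y)b$ and $\zeta-1=y(1-w^2)/(1+yw^2)$. Logarithmic differentiation gives

$$\frac{\dot\ell}\ell=w(\delta-w)+(1-w^2)+2w(\delta-w)(\zeta-1)=1-\delta w+2\tau\ell.$$

This identity removes the terms in $Y$ from the drift of $e^{-\ell Y}$. Therefore

$$\exp\Big(-\ell_tY_t-\int_0^t(\ell^2-\ell f)\,dt'\Big)$$

is a local martingale.

Conditionally on the information at time zero, it is a true martingale. Indeed, $Y_t\ge F_t\ge-|X_t|$. The process $\sqrt{1+|X_t|^2}$ has drift at most $p$ and quadratic variation at most $2t$. So $\sup_{t\le T}|X_t|$ has all conditional exponential moments, which gives domination.

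Taking expectations and changing variables from $t$ to $w$, we obtain

$$\mathbb E e^{-(1+y)bY_T}=\mathbb E e^{-\ell_0F_0}\cdot\exp\Big(p\int_0^{w_0}\zeta\Big[(\delta-w)\zeta-\frac w{1-w^2}-\frac\delta2\Big]dw\Big).$$

As $T\to\infty$, $\ell_0\to0$ and $\tau_0$ tends to a positive limit. Since $F_0\ge-1/(2\tau_0)$, dominated convergence gives $\mathbb Ee^{-\ell_0F_0}\to1$. At $y=0$ the limiting integral equals $\frac12\log(1-\delta^2)=\log K$. Subtracting this value gives

$$\lim_{T\to\infty}\mathbb E e^{-(1+y)bY_T}=K^p\,e^{b^2J(y)}, \tag{6}$$

where

$$J(y)=\frac1{\delta^2}\int_0^\delta\Big[\frac{y^2(\delta-w)(1-w^2)^2}{(1+yw^2)^2}+\frac{yP(w)}{1+yw^2}\Big]dw,\qquad P(w)=(1-w^2)\Big(\frac{3\delta}2-2w\Big)-w.$$

Integrating polynomials,

$$\int_0^\delta P\,dw=0,\qquad \int_0^\delta\big[(\delta-w)(1-w^2)^2-w^2P\big]dw=\frac{\delta^2}2+\frac{\delta^4}{12}.$$

Thus $J(0)=J'(0)=0$ and $J''(0)=1+\delta^2/6\in[1,7/6]$.

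The function $J$ is analytic on the unit disc. For complex $|y|\le\frac12$ we have $|y/(1+yw^2)|\le1$. Also $|P|\le5\delta/2$ on $[0,\delta]$. Hence $|J(y)|\le3$ there, and the $j$th Taylor coefficient of $J$ is at most $3\cdot2^j$ in modulus.

**Step 3: tilting.** Tilt the law of $Y_T$ by $e^{-bY_T}$. By (6) and (R2), the tilted laws converge weakly to the law of a variable $Z$ with

$$\mathbb Ee^{-ybZ}=e^{b^2J(y)}\qquad(|y|<1).$$

The identity extends from real to complex $y$ by analytic continuation. The law of $Z$ depends only on $p$ and $\delta$. It has mean zero and variance $J''(0)$.

For $\eta\ge0$, the function $z\mapsto e^{bz}\mathbf 1\{z<-\eta\}$ is bounded and lower semicontinuous. Undoing the tilt and using (5) gives

$$\liminf_{T\to\infty}\mathbb P(X_{T,1}<-\eta)\ge K^p\,\mathbb E\big[e^{bZ};\,Z<-\eta\big]. \tag{7}$$

**Step 4: the prefactor.** The characteristic function of $Z$ is $\exp(-J''(0)\xi^2/2+R(\xi))$, where $|R(\xi)|\le48|\xi|^3/b$ for $|\xi|\le b/4$. For $|\xi|\le b/192$ we have $|R(\xi)|\le\xi^2/4$. On that range, the characteristic function differs from the Gaussian one by at most $48|\xi|^3e^{-\xi^2/4}/b$.

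By (R3), the distribution function of $Z$ is within $C_0/b$ of that of $N(0,J''(0))$, for an absolute constant $C_0$. Put $L=10C_0+5$. There are three cases.

*Case $b\ge L$.* The Gaussian density exceeds $1/5$ on $[-1,0]$. Hence

$$\mathbb P(-L/b<Z<0)\ge\frac{L/5-2C_0}{b}=\frac1b,$$

and so $\mathbb E[e^{bZ};Z<0]\ge e^{-L}/b$.

*Case $\frac12\le b<L$.* The fourth cumulant of $Z$ is at most $4!\cdot48/b^2$ in modulus, so $\mathbb EZ^4$ is bounded by an absolute constant. By Hölder's inequality,

$$\mathbb EZ_-=\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge c_1$$

for an absolute $c_1>0$. With $A=3/c_1$, we have $\mathbb E[Z_-;Z_->A]\le\mathbb EZ^2/A\le c_1/2$. Thus $\mathbb P(-A\le Z<0)\ge c_1/(2A)$, and $\mathbb E[e^{bZ};Z<0]\ge e^{-LA}c_1/(2A)$.

*Case $b<\frac12$.* Condition (4) also holds with $\delta$ replaced by $1/(2\sqrt p)$. Apply the previous case with this value. Since $(1-\frac1{4p})^{p/2}\ge\sqrt3/2$, the resulting lower bound is an absolute constant.

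Together with (7) at $\eta=0$, these cases prove the theorem for the flat prior.

**Step 5: regular priors.** For $\mathcal N\ge1$, a regular prior adds to (1) a drift of norm at most $C(1+|X_t|)/\sqrt{\mathcal N}$. For large $\mathcal N$, Itô's formula gives $\limsup_t\mathbb E|X_t|^2\le(2p+1)/\lambda$.

Let $\widetilde X$ solve (1) with the same processes $H$ and $W$ and the same initial value. The difference $X-\widetilde X$ solves a linear equation that contracts at rate $\lambda$ and is forced by the added drift. Hence $\limsup_t\mathbb E|X_t-\widetilde X_t|\le C'/\sqrt{\mathcal N}$, with $C'$ independent of $H$.

Inequality (7) applies to $\widetilde X$, with $\delta$ enlarged as above if $b<\frac12$. By Markov's inequality, for $\eta>0$,

$$\liminf_{T\to\infty}\mathbb P(X_{T,1}<0)\ge K^p\,\mathbb E\big[e^{bZ};Z<-\eta\big]-\frac{C'}{\eta\sqrt{\mathcal N}}.$$

Choose $\eta$ small, then $\mathcal N_0$ large, and halve $c$. ∎

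### A.3 Proof of Lemma 1

The convex function $\theta\mapsto\max_a\phi(s,a)^\top\theta$ is differentiable almost everywhere, and its gradient is the greedy feature. Differentiating $U$ therefore gives $H(\theta)\theta$.

Also $U(\theta)=\frac12\theta^\top H(\theta)\theta\ge\lambda|\theta|^2/2$, so (R4) identifies $\nu_{\mathcal N}$. Since $U$ is homogeneous of degree two, $\sqrt{\mathcal N}\theta$ has density proportional to $\pi(x/\sqrt{\mathcal N})e^{-U(x)}$. Dominated convergence gives the last claim. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**The environment.** For $\vartheta\in(0,\pi/2)$, let $D=\{a\in\mathbb R^p:a_1\ge|a|\cos\vartheta\}$.

At state $0$, the actions are the vectors $a\in D$ with $|a|\le1$, and $\phi(0,a)=a$. By symmetry $\Sigma_0$ is diagonal, and its entries are less than one. At each state $i\in\{1,\dots,p\}$ there are two actions $a_\pm$, with features $\pm e_i$. Set

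$$\mu_0=\frac{\Lambda-\lambda}{1-\varepsilon},\qquad \mu_i=\lambda-\varepsilon\mu_0(\Sigma_0)_{ii}.$$

Since $\varepsilon\le1/\kappa$, we have $\varepsilon\mu_0\le\lambda$, so all weights are positive. Take $\sigma^2=1/\sum_s\mu_s$ and start probabilities $\sigma^2\mu_s$.

State $i$ contributes $\mu_ie_ie_i^\top$ to $H$, whichever action is taken. If $a(\theta)$ is the greedy action at state $0$, then

$$H(\theta)=\lambda I+(\Lambda-\lambda)\,a(\theta)a(\theta)^\top.$$

So Assumption 1 holds.

Let $\Pi$ be the Euclidean projection onto $D$. If $\Pi\theta\ne0$, then $a(\theta)=\Pi\theta/|\Pi\theta|$. Otherwise $a(\theta)^\top\theta=0$. Therefore

$$U(\theta)=\frac\lambda2|\theta|^2+\frac{\Lambda-\lambda}2|\Pi\theta|^2,\qquad \nabla U(\theta)=H(\theta)\theta=\lambda\theta+(\Lambda-\lambda)\Pi\theta.$$

The projection is monotone and $1$-Lipschitz, which proves (a).

**The tail.** Both events in (b) equal $\{\theta_1\ge0\}$. By Lemma 1 it suffices to work with $\nu\propto e^{-U}$. Write a point as $(x,z)\in\mathbb R\times\mathbb R^{p-1}$, and put $\varrho=|z|$. Depending on the angle between $\theta$ and $e_1$,

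$$|\Pi\theta|=\begin{cases}|\theta|,&\text{angle in }[0,\vartheta],\\ x\cos\vartheta+\varrho\sin\vartheta,&\text{angle in }[\vartheta,\vartheta+\pi/2],\\ 0,&\text{otherwise.}\end{cases} \tag{8}$$

Take $\vartheta=\pi/4$, and rescale so that $\lambda=1-\delta$ and $\Lambda=1+\delta$. In the middle sector, $U$ equals

$$U_0=\tfrac12(x^2+\varrho^2)+\delta x\varrho=\tfrac12(x+\delta\varrho)^2+\tfrac12K^2\varrho^2.$$

By (8), $U\ge U_0$ on $\{x\ge0\}$ and $U\le U_0$ on $\{x<0\}$. Hence $q\le\nu_0(x\ge0)$, where $\nu_0\propto e^{-U_0}$.

Let $G=(G_1,G_\perp)$ be standard Gaussian in $\mathbb R^p$. Under $\nu_0$ we can write $z=G_\perp/K$ and $x=G_1-\delta|G_\perp|/K$. Thus $x\ge0$ exactly when $G_1/|G|\ge\delta$, and

$$q\le c_p\int_\delta^1(1-t^2)^{(p-3)/2}dt,\qquad c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}\le\sqrt{\frac{p-1}{2\pi}}.$$

Inserting the factor $t/\delta\ge1$ gives

$$q\le\frac{c_pK^{p-1}}{\delta(p-1)}\le\frac{K^{p-1}}{\sqrt\pi\,b},\qquad b=\delta\sqrt p.$$

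Use this bound when $b\ge1$. When $b<1$, use $q\le\frac12$ and $K^{p-1}\ge(1-1/p)^{(p-1)/2}\ge e^{-1/2}$. In both cases,

$$q\le\frac{\sqrt e\,K^{p-1}}{1+b}.$$

Since $\sqrt e<2$, Lemma 1 also gives (b) for a regular prior and large $\mathcal N$.

**Finitely many actions.** Replace the actions at state $0$ by a finite net that contains $0$ and is invariant under sign changes of coordinates $2,\dots,p$. Then $\Sigma_0$ remains diagonal with entries less than one, so the same choice of weights applies. The potential is $\lambda$-strongly convex and at least $\lambda|\theta|^2/2$. It converges pointwise to $U$ as the net is refined. By dominated convergence, a sufficiently fine net satisfies (b). ∎

**Corollary 1.** Place the mode at zero. The gradient of $V-m|x|^2/2$ is $\delta m$-Lipschitz, so $|\nabla V(x)-mx|\le\delta m|x|$. After rescaling, this is (4). Steps 1–4 of A.2, applied to the stationary Langevin diffusion of $V$, give the lower bound. The potential $U$ above gives the upper bound. ∎

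### A.5 Proof of Theorem 3

(a) Work with (1) and take $u=e_1$. Since $(H-\lambda I)(\Lambda I-H)\succeq0$,

$$|HX|^2+\lambda\Lambda|X|^2\le(\lambda+\Lambda)X^\top HX.$$

For $i\ge2$, use $(HX)_i^2+\lambda\Lambda X_i^2\ge2\sqrt{\lambda\Lambda}\,X_i(HX)_i$. This gives

$$\lambda\Lambda X_1^2\le(\lambda+\Lambda)X_1(HX)_1+(\sqrt\Lambda-\sqrt\lambda)^2\sum_{i\ge2}X_i(HX)_i.$$

By Itô's formula, $\frac d{dt}\mathbb EX_i^2=2-2\,\mathbb E[X_i(HX)_i]$, and $\mathbb E|X_t|^2$ is bounded. So the time average of each $\mathbb E[X_i(HX)_i]$ tends to one. Dividing by $\lambda\Lambda$ proves the first claim.

By Fatou's lemma, $\mathbb EX_1^2\le M^2$ under a limit law. If the $\alpha$-quantile of $X_1$ exceeded $M/\sqrt{1-\alpha}$, this second moment would exceed $M^2$. The other endpoint is handled in the same way.

(b) Use the environment of A.4 with $\tan^2\vartheta=\sqrt\kappa$. Under $\nu$, for $p\ge3$, the pair $(x,\varrho)/\sqrt{p-2}$ has density proportional to

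$$\exp\{-(p-2)(U(x,\varrho)-\log\varrho)\},\qquad\varrho>0.$$

The function $U-\log\varrho$ is strongly convex and does not depend on $p$. The pair therefore converges in probability to its minimizer.

Put $n=(\cos\vartheta,\sin\vartheta)$ and $n'=(-\sin\vartheta,\cos\vartheta)$. By (8), on the sector they span, $U$ is the quadratic form with Hessian $\Lambda nn^\top+\lambda n'n'^\top$. The equation for a critical point there is

$$\varrho\cdot(x,\varrho)=\Lambda^{-1}\sin\vartheta\;n+\lambda^{-1}\cos\vartheta\;n'.$$

Both coefficients are positive, so the solution lies inside the sector and is the minimizer. For our choice of $\vartheta$,

$$\varrho^2=\frac{\sin^2\vartheta}\Lambda+\frac{\cos^2\vartheta}\lambda=\frac1{\sqrt{\lambda\Lambda}},\qquad x=\frac{(\Lambda^{-1}-\lambda^{-1})\sin\vartheta\cos\vartheta}{\varrho}=-\Delta.$$

Since $Q_\theta(1,a_+)=\theta_1$, this proves (b). ∎

### A.6 Proof of Proposition 1

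By Lemma 1, the parameters of different states are independent and identically distributed under $\nu_{\mathcal N}$. Rescale so that $\lambda=1$, and let $\xi$ be the rescaled value of $Q_\theta(s,a_1)$. For any $h>0$,

$$\nu_{\mathcal N}(V_\theta\ge0)\le(\mathbb Ee^{h\xi})^S.$$

Let $\Phi$ be the standard normal distribution function.

(a) The density of $\xi$ is proportional to $e^{-x^2/2}$ for $x<0$ and to $e^{-\kappa x^2/2}$ for $x>0$. Its normalizing constant is at least $\sqrt{\pi/2}$. With $h=\frac23\sqrt\kappa$,

$$\mathbb Ee^{h\xi}\le\kappa^{-1/2}\Big(\tfrac32\sqrt{2/\pi}+2e^{2/9}\Phi(\tfrac23)\Big)<\frac{3.1}{\sqrt\kappa}.$$

(b) The potential at one state is $\frac12(\kappa\max^2+\min^2)$, in terms of the larger and smaller of its two Q-values. These two values are distributed as independent $A\sim N(0,1/\kappa)$ and $A'\sim N(0,1)$, conditioned on the event $A>A'$, which has probability $1/2$. By symmetry, $\xi$ is either one with probability $1/2$. With $\omega=\sqrt{1+1/\kappa}$,

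$$\mathbb Ee^{h\xi}=\mathbb E\big[e^{hA}+e^{hA'};\,A>A'\big]=e^{h^2/(2\kappa)}\Phi\Big(\frac h{\kappa\omega}\Big)+e^{h^2/2}\Phi\Big(-\frac h\omega\Big).$$

Take $\kappa=199$ and $h=5$. The first term is below $0.544$. By $\Phi(-t)\le e^{-t^2/2}/(t\sqrt{2\pi})$, the second is below $0.086$. Their sum is below $0.63$. ∎
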